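# The Price of Complexity Penalties: Sharp Separations from Cross Validation on Fixed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Mansour, Ng and Ron (1997) proved that for each sample size $m$ there are two model selection problems such that every penalty-based algorithm is far from optimal on one of them. They noted two weaknesses of this theorem: the problems change with $m$, and one of them depends on the abrupt learning curve of parity functions. We remove both weaknesses, enlarge the class of algorithms, and determine how large the gap can be.

- For any prescribed approximation rate $a(d)$ there is a *fixed* pair of problems on which hold-out cross validation (CV) has error $O(1/m)$. At *every* large $m$, any algorithm that sees only the training errors and the unlabeled inputs has, on one of the two, error at least of order $\min_{d\le m}\{a(d)+(d/m)\ln(em/d)\}$. A classical penalty matches this bound, which can tend to zero arbitrarily slowly.
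- Data-dependent penalties, including Rademacher and local Rademacher penalties, obey the same lower bound up to a logarithmic factor, on a single problem and for infinitely many $m$.
- For unions of intervals there is a fixed pair of problems whose optimal errors follow power laws, on which CV is asymptotically optimal and no such penalty is.

**Keywords:** model selection, complexity penalties, cross validation, Rademacher complexity, learning curves

## 1. Introduction

A learner that has fitted one hypothesis from each of a nested sequence of classes must still decide which one to keep. It can add a complexity penalty to each training error, or it can test the hypotheses on examples set aside for the purpose. Penalties are attractive because they leave all the data for training. We ask how much accuracy they can cost.

The first answer was given by Kearns, Mansour, Ng and Ron (1997), hereafter KMNR. Their Theorem 6 concerns rules that minimize an increasing function $G(\hat\epsilon(d),d/m)$ of the training error and the complexity. For each $m$ it gives two problems, on one of which the rule exceeds the optimal error by a constant. This leaves three questions. Can penalties fail on problems that stay fixed as the sample grows? Can they fail when the optimal error follows a power law, with no phase transition? Can a penalty computed from the data avoid the failure?

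The third question has gained importance with the development of Rademacher and maximal discrepancy penalties (Koltchinskii, 2001; Bartlett, Boucheron, & Lugosi, 2002) and their localized versions (Lugosi & Wegkamp, 2004; Koltchinskii, 2006; Arlot & Bartlett, 2011). The guarantees for these methods compare the selected hypothesis with the best of a sequence of *upper bounds*. The guarantees for CV compare it with the best *actual error* among the hypotheses tested (Blanchard & Massart, 2006).

The closest negative results we know are the following. Arlot (2010) showed, for fixed heteroscedastic regression problems, that penalties depending on a model only through its dimension lose a constant factor. His argument uses a non-nested family with many models of each dimension. Bartlett, Mendelson and Philips (2010) showed, for a given sample size, that the restriction of a class to the sample need not reveal the error of its empirical minimizer. We borrow their idea of making two situations look identical on the sample. Gastpar, Nachum, Shafer and Weinberger (2024) give further obstacles to estimating generalization error. The lower bound of Arlot and Bartlett (2011) for non-nested models applies to all selection rules, CV included. To our knowledge, no separation in *rate of convergence* between CV and the whole class of penalty-based algorithms was known for fixed problems.

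We give such a separation and show that it is the largest possible for noise-free problems. For example, there are two fixed problems on which CV, using only complexities $d\le m$, has error $O(1/m)$, while every penalty-based algorithm has error $\Omega(\sqrt{\ln m/m})$ on one of them. This holds however the learning algorithm chooses among hypotheses of equal complexity and training error.

### Outline of the Paper

Sections 2 and 3 define the problems and the algorithms. Sections 4 and 5 prove the upper bounds we need, for one classical penalty and for CV. Section 6 contains the main theorem. Section 7 treats data-dependent penalties, and Section 8 treats unions of intervals, with the calculations deferred to the Appendix. Section 9 states what remains open.

## 2. Definitions

A sample consists of $m$ inputs $x_1,\dots,x_m$ drawn independently from a distribution $D$ and labeled, without noise, by a boolean target $f$. We identify a boolean function with the set on which it equals 1. The generalization error of $h$ is $\epsilon(h)=\Pr_D[h\ne f]$. Its training error $\hat\epsilon(h)$ is the fraction of the sample that it misclassifies. For nested classes $F_1\subseteq F_2\subseteq\cdots$, put

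$$\epsilon_{opt}(d)=\inf_{h\in F_d}\epsilon(h),\qquad \hat\epsilon(d)=\min_{h\in F_d}\hat\epsilon(h).$$

We make the usual measurability assumptions.

Call $d$ a *drop* if $d=1$ or $\hat\epsilon(d)<\hat\epsilon(d-1)$. A *minimizer* is a possibly randomized learning algorithm that returns, at each drop, an arbitrary $\tilde h_d\in F_d$ with training error $\hat\epsilon(d)$, and otherwise returns $\tilde h_d=\tilde h_{d-1}$. It produces at most $m+1$ distinct hypotheses. KMNR use a convention of this kind in their experiments. It has no effect on a penalty that increases strictly with $d$, since such a penalty selects only drops.

A model selection algorithm $M$ chooses an index $\tilde d$. We write

$$\epsilon_M(m)=E[\epsilon(\tilde h_{\tilde d})],\qquad \epsilon^*(m)=E\big[\min_d\epsilon(\tilde h_d)\big].$$

A *profile* is a non-increasing sequence $a(d)\to0$ with $a(1)=1$ and $a(d+1)\ge a(d)/2$. We set $a(\infty)=0$. For $j\ge0$, let $d_j$ be the least $d$ with $a(d)\le2^{-j}$. Then $1=d_0<d_1<\cdots$, and

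$$2^{-j-1}<a(d)\le 2^{-j}\qquad\text{for } d_j\le d<d_{j+1}.\tag{1}$$

A problem *obeys* $a$ if, for every $d$, the class $F_d$ has VC dimension at most $8d$ and $\epsilon_{opt}(d)\le4a(d)$. The constants 8 and 4 are only a convenient normalization.

Let $\psi(x)=x\ln(e/x)$ for $0<x\le1$, with $\psi(0)=0$ and $\psi(x)=1$ for $x\ge1$. This function is concave and non-decreasing. Our bounds are expressed in terms of

$$R_a(m)=\min_d\{a(d)+\psi(d/m)\}.$$

Note that $R_a(m)\ge a(m)$ and $R_a(m)\to0$.

## 3. Three Kinds of Model Selection Algorithm

A *curve-based* algorithm chooses $\tilde d$ as an arbitrary randomized function of the unlabeled inputs $x_1,\dots,x_m$ and the whole sequence $\hat\epsilon(1),\hat\epsilon(2),\dots$. This includes every penalty-based algorithm of KMNR, with no monotonicity assumption. It also includes penalties computed from the inputs, such as empirical Rademacher averages, and penalties calibrated from the shape of the training curve (Arlot & Massart, 2009).

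The *error pattern* of $h$ is the vector $(h(x_i)\oplus f(x_i))_{i\le m}$. Let $P_d$ be the set of error patterns of functions in $F_d$. A *pattern-based* algorithm chooses $\tilde d$ as an arbitrary randomized function of $P_1,P_2,\dots$. These sets determine the training errors, the empirical VC entropies, the maximal discrepancies, and the empirical Rademacher averages, both global and localized at any radius.

Algorithms of both kinds may be designed with full knowledge of $m$, the classes, $D$, and the list of possible targets. Neither kind includes resampling methods that rerun the learning algorithm and test it on omitted examples.

Finally, CV runs the minimizer on the first $m-n$ examples and selects a hypothesis with the fewest mistakes on the other $n$. Unless stated otherwise, $n=\lceil m/2\rceil$. CV *with cap* $b$ considers only $d\le b$, where $b=\infty$ is allowed.

## 4. A Bound on the Error of a Classical Penalty

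We first record what a penalty can guarantee. The following lemma is a standard consequence of the theory of Vapnik (1982). We include the proof because our lower bound will match it.

**LEMMA 1** *Suppose each $F_d$ has VC dimension at most $8d$. The algorithm $M$ that minimizes $\hat\epsilon(d)+18\psi(d/m)$ satisfies*

$$\epsilon_M(m)\le\inf_d\{2\epsilon_{opt}(d)+48\psi(d/m)\}.$$

*In particular, $\epsilon_M(m)\le48R_a(m)$ on every problem that obeys $a$.*

We use the following inequality of Vapnik and Chervonenkis (see Anthony & Shawe-Taylor, 1993).

**Relative Deviation Bound** *If $F$ has growth function $\Pi$ and $t>0$, the probability that some $h\in F$ has $\epsilon(h)-\hat\epsilon(h)>\sqrt{t\epsilon(h)}$ is at most $4\Pi(2m)e^{-mt/4}$.*

**Proof of Lemma 1:** Let $Z\ge0$ be the least number such that

$$\epsilon(h)\le2\hat\epsilon(h)+36\psi(d/m)+Z\quad\text{for all } d \text{ and all } h\in F_d.\tag{2}$$

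For $d>m/4$ this inequality is trivial. For $d\le m/4$, Sauer's lemma gives $\Pi(2m)\le e^{8m\psi(d/m)}$, and we have $m\psi(d/m)\ge d$. Apply the bound above with $t=36\psi(d/m)+u$, and use $\sqrt{t\epsilon}\le(t+\epsilon)/2$. This gives

$$\Pr[Z>u]\le\sum_{d\ge1}4e^{-d}e^{-mu/4}\le3e^{-mu/4}.\tag{3}$$

Hence $E[Z]\le12/m\le12\psi(d/m)$ for every $d$. By (2) and the choice of $\tilde d$, we have $\epsilon(\tilde h_{\tilde d})\le2\hat\epsilon(d)+36\psi(d/m)+Z$ for every $d$. Take expectations, using $E[\hat\epsilon(d)]\le\epsilon_{opt}(d)$. □

## 5. Bounds on the Error of CV

The errors in our problems are much smaller than $1/\sqrt m$, so the additive bound of KMNR for CV is too coarse. We use a multiplicative bound of the familiar kind (see Blanchard & Massart, 2006).

If two disjoint events have probabilities $p\ge q$, then in $n$ independent trials

$$\Pr[\text{the first occurs no more often than the second}]\le e^{-n(\sqrt p-\sqrt q)^2}.\tag{4}$$

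This is immediate for $q=0$. Otherwise, let $\Delta$ be the second count minus the first, and apply Markov's inequality to $(p/q)^{\Delta/2}$, whose mean is $(1-(\sqrt p-\sqrt q)^2)^n$.

Condition on the hypotheses that CV compares. Let $h^*$ be the best of them, and let $0<\theta<1$. Suppose $\epsilon(h)>(1-\theta)^{-2}\epsilon(h^*)$, and consider the events "only $h$ errs" and "only $h^*$ errs". Their probabilities $p$ and $q$ come from $\epsilon(h)$ and $\epsilon(h^*)$ by subtracting the same amount. Therefore $\sqrt p-\sqrt q\ge\sqrt{\epsilon(h)}-\sqrt{\epsilon(h^*)}\ge\theta\sqrt{\epsilon(h)}$, and

$$\Pr[\text{CV selects }h]\le e^{-\theta^2n\epsilon(h)}.\tag{5}$$

CV compares at most $m$ distinct hypotheses. Applying (5) to those whose error also exceeds $2\ln m/(\theta^2n)$, we get, for CV without a cap,

$$\epsilon_{\rm CV}(m)\le\frac{\epsilon^*(m-n)}{(1-\theta)^2}+\frac{2\ln m}{\theta^2n}+\frac1m.\tag{6}$$

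The next lemma removes the logarithm for the problems of Sections 6 and 7.

**LEMMA 2** *Suppose a problem obeys $a$, and $F_d=F_{d_j}$ for $d_j\le d<d_{j+1}$. Suppose also that:*

1. *$\epsilon_{opt}(d_j)\ge2^{-j}/3$ for all $j$.*
2. *Among any three consecutive positive integers there is a $j$ such that, for every sample size $m$,*
$$\Pr[\epsilon(\tilde h_{d_j})>2^{-j}]\le3\exp(-m2^{-j}/3).$$

*Then $\epsilon^*(m)\le72/m$. For $m\ge2$, CV with cap $b$ has error at most $C(a(b)+1/m)$, where $C$ is an absolute constant.*

**Proof:** Let $8a(b)<t<1$. The three integers $j$ with $t/8<2^{-j}\le t$ are positive and satisfy $d_j\le b$. By condition 2, $\Pr[\min_{d\le b}\epsilon(\tilde h_d)>t]\le3e^{-mt/24}$. Integrating over $t$,

$$E\big[\min_{d\le b}\epsilon(\tilde h_d)\big]\le8a(b)+72/m.\tag{7}$$

This proves the first claim.

Now take $\theta=1/2$ in (5), and use $xe^{-nx/4}\le(8/n)e^{-nx/8}$. The conditional expected error of CV is at most

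$$4\epsilon(h^*)+\frac8n\sum_{j:\ d_j\text{ is a drop}}\exp(-n2^{-j}/24),$$

by condition 1. For $j\ge1$, the index $d_j$ can be a drop only if $\hat\epsilon(d_{j-1})>0$. This has probability at most $(m-n)\epsilon_{opt}(d_{j-1})\le8n2^{-j}$, a bound that is trivially valid for $j=0$ too. The sum $\sum_jn2^{-j}\exp(-n2^{-j}/24)$ is bounded by an absolute constant. Applying (7) at sample size $m-n$ completes the proof. □

## 6. Limitations on Curve-Based Algorithms

Our main result says that the guarantee of Lemma 1 cannot be improved by any curve-based algorithm, even when the learning algorithm is producing far better hypotheses and CV is finding them.

**THEOREM 1** *There are absolute constants $c,C,m_0>0$ with the following property. For every profile $a$ there are nested classes $\{F_d\}$, a distribution $D$, and two targets $f_0,f_1$ such that both problems obey $a$, and for every minimizer and every $m\ge m_0$:*

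1. *On both problems $c/m\le\epsilon^*(m)\le C/m$, and CV with any cap $b$ has error at most $C(a(b)+1/m)$.*
2. *Every curve-based algorithm $M$ has $\epsilon_M(m)\ge cR_a(m)$ on at least one of the two problems.*

Before the proof, we describe the idea. Each hypothesis may correct one training mistake, at a point $z$ of its choice. In alternate classes, this correction forces it to be wrong on a set whose size grows with $z$. The smallest input is about $1/m$, so the forced set has just the size that can be hidden between $m$ inputs. In this way the sample adjusts the construction to $m$, and the problems themselves can stay fixed. The two targets differ in which classes carry the hidden error.

The hiding uses the next lemma. It is a form of the coupon-collector effect behind known logarithmic lower bounds for consistent learners (see Auer & Ortner, 2007).

**LEMMA 3** *Draw $m-1$ independent points from a density on the line bounded by $1/2$. With probability $1-O(\ln^2m/\sqrt m)$, the following holds for all integers $v\ge1$: some union of at most $v$ intervals in $(1,2]$ avoids the points and has total length at least $\psi(v/m)/10$.*

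**Proof:** For each integer $1\le r\le\frac12\ln m$, divide $(1,2]$ into $n_r=\lceil m/r\rceil$ equal cells. A cell is empty with probability at least $(1-1/(2n_r))^m\ge e^{-r}$. So the number of empty cells has mean at least $(m/r)e^{-r}\ge\sqrt m/\ln m$. Its variance is at most its mean, because the events that different cells are empty are negatively correlated. By Chebyshev's inequality and a union bound, with the stated probability there are, for every $r$, at least $me^{-r}/(2r)\ge me^{-2r}$ empty cells.

If $v\le m/e^2$, take $r=\lfloor\frac12\ln(m/v)\rfloor$. There are at least $v$ empty cells, each of length at least $r/(2m)$. Since $\ln(em/v)<2r+3\le5r$, any $v$ of them have total length at least $\psi(v/m)/10$.

If $v>m/e^2$, note that the points cut $(1,2]$ into at most $m$ gaps. The $v$ longest gaps (or all of them, if there are fewer) have total length at least $e^{-2}>1/10$. □

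**Proof of Theorem 1:** Let $D$ be uniform on $(0,3]$, and let $f_0=\emptyset$ and $f_1=(2,3]$. A function of *level* $j\ge0$ and *type* $s\in\{0,1\}$ is a set

$$f_s\ \cup\ \big((0,2^{-j}]\setminus\{z\}\big)\ \cup\ H,\qquad z\in[0,2^{-j}],$$

where $H$ is restricted as follows.

- If $j\equiv s\pmod 2$, then $H$ is empty.
- Otherwise, $H$ is any union of at most $d_j$ intervals in $(1,2]$ with total length at least $\psi(d_jz)/10$.

Let $F_d$ consist of the functions of both types at all levels $j$ with $d_j\le d$.

Each function in $F_d$ is a union of at most $d+3$ intervals, so the VC dimension is at most $2d+6\le8d$. For either target, $\epsilon_{opt}(d_j)=2^{-j}/3$, attained by the matching type with $z=0$ and $H=\emptyset$. By (1), both problems obey $a$.

Let $N_j$ be the number of inputs in $(0,2^{-j}]$. Under either target, every function of level $j$ makes at least $N_j-1$ training mistakes.

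*The upper bounds.* Let the target be $f_t$, and let $j\ge1$ have the same parity as $t$. With probability at least $1-3\exp(-m2^{-j}/3)$, the sample meets each of $(0,2^{-j}]$, $(2^{-j},2^{1-j}]$ and $(2,3]$. In that case some function of level $j$ and type $t$ makes exactly $N_j-1$ mistakes. All functions of lower level, and all functions of level $j$ and the other type, make at least $N_j$. So $d_j$ is a drop and $\epsilon(\tilde h_{d_j})=2^{-j}/3$. Lemma 2 now gives the upper bounds in part 1.

*The lower bounds.* Choose $J$ so that $q=2^{-J}$ lies in $(1/(2m),1/m]$. Let $\mathcal E$ be the event that:

- exactly one input $z^*$ lies in $(0,q]$, and $z^*>q/2$;
- some input lies in $(2,3]$; and
- the conclusion of Lemma 3 holds for the inputs other than $z^*$.

The first condition has probability $m(q/6)(1-q/3)^{m-1}\ge1/18$. Given that condition, the other inputs are independent and uniform on $(q,3]$, so the other two conditions hold with probability tending to 1. Hence $\Pr[\mathcal E]\ge1/20$ for all $m$ above an absolute constant.

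Run both problems on the same inputs, and suppose $\mathcal E$ holds. For $j\le J$ and either target, some function of level $j$ makes exactly $N_j-1$ mistakes. To see this, take the matching type and $z=z^*$. If a set $H$ is required, choose one that avoids the inputs. This is possible because $\psi(d_jz^*)\le\psi(d_j/m)$. Since $N_J=1$, in both problems

$$m\hat\epsilon(d_j)=N_j-1\quad(j\le J),\qquad \hat\epsilon(d)=0\quad(d\ge d_J).$$

So the two training curves coincide. Given the same random bits, $M$ selects the same index in both problems. Let $d_j$ be the last drop not exceeding that index; then $j\le J$.

Consider the target $f_t$ with $t\not\equiv j\pmod2$. Since $d_j$ is a drop, $\tilde h_{d_j}$ has level $j$. It makes only $N_j-1$ mistakes, so it has type $t$ and its point $z$ is an input. Therefore $z\ge z^*>1/(4m)$. By concavity of $\psi$,

$$\epsilon(\tilde h_{d_j})\ge\frac13\left(2^{-j}+\frac1{10}\psi\Big(\frac{d_j}{4m}\Big)\right)\ge\frac{a(d_j)+\psi(d_j/m)}{120}\ge\frac{R_a(m)}{120}.$$

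The expected errors of $M$ on the two problems therefore sum to at least $R_a(m)/2400$. This proves part 2.

Finally, on $\mathcal E$ every hypothesis produced has level at most $J$, and hence error at least $q/3>1/(6m)$. So $\epsilon^*(m)\ge1/(120m)$ on both problems. □

If we allow the profile to depend on $m$ and take $a(m)=1$, then $R_a(m)\ge1$. This recovers the constant gap of KMNR for all large $m$, now against all curve-based algorithms. For fixed problems we obtain the following.

**COROLLARY 1**

1. *For every sequence $\lambda_m\to0$ there is a fixed pair of problems on which CV has error $O(1/m)$, while for all large $m$ every curve-based algorithm has error at least $\lambda_m$ on one of them.*
2. *For $k\ge1$ and $0<\beta\le1$ there is a fixed pair on which CV with cap $\lfloor m^k\rfloor$ has error $O(m^{-\beta})$, while for all large $m$ every curve-based algorithm has error $\Omega\big((\ln m/m)^{\beta/(\beta+k)}\big)$ on one of them.*

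**Proof:** For part 1, define $a(1)=1$ and $a(d+1)=\max\{a(d)/2,\ \min(1,\sup_{i>d}\lambda_i/c)\}$, and use $R_a(m)\ge a(m)$. For part 2, take $a(d)=d^{-\beta/k}$. The two terms in $R_a(m)$ then balance at $d$ of order $(m/\ln m)^{k/(\beta+k)}$. □

Neither part can be improved. A gap that stays constant is impossible for fixed classes of finite VC dimension, since a suitable penalty has error converging to $\inf_d\epsilon_{opt}(d)$ (KMNR, Equation (28)). For part 2, suppose the VC dimensions are at most $8d$, and that any algorithm confined to $d\le m^k$ has error $O(m^{-\beta})$. Then $\epsilon_{opt}(d)=O(d^{-\beta/k})$, and the penalty of Lemma 1 has error $O\big((\ln m/m)^{\beta/(\beta+k)}\big)$.

## 7. Limitations on Pattern-Based Algorithms

A pattern-based algorithm sees the mistakes of every function in every class, so Theorem 1 does not apply to it. We now show that in the worst case this information is worth at most a logarithmic factor.

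**THEOREM 2** *For every profile $a$ there are nested classes $\{F_d\}$, a distribution $D$, a family of targets, and sample sizes $m_1<m_2<\cdots$ such that all the resulting problems obey $a$ and:*

1. *For every target in the family, every minimizer and every $m\ge2$, CV with cap $b$ has error at most $C(a(b)+1/m)$.*
2. *For every pattern-based algorithm $M$ there is one target such that, for every minimizer and all large $i$,*
$$\epsilon_M(m_i)\ \ge\ \frac1{40}\min_d\Big\{a(d)+\frac d{m_i}\Big\}\ \ge\ \frac{R_a(m_i)}{40\ln(em_i)}.$$

*Part 2 remains true if $M$ is also given each $\tilde h_d$ modulo sets of probability zero.*

The last sentence covers methods that compare the hypotheses on fresh unlabeled data. The target is built in widely separated stages, as in classical slow-rate constructions (Devroye, 1982).

**Proof:** Let $D$ be uniform on $(0,3]$. Define

$$j_1=0,\qquad m_i=2^{j_i}d_{j_i},\qquad j_{i+1}=\lceil\log_2m_i\rceil+i+1.$$

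*Stage* $i$ consists of the levels $j_i\le j<j_{i+1}$; there are at least two of them. Choose disjoint intervals $I_i\subset(1,3]$ of lengths $2^{-j_i}$. For each binary sequence $s$, the target $f_s$ equals $s_i$ on $I_i$ and 0 elsewhere.

For $j$ in stage $i$, a function has level $j$ if:

- outside $\bigcup_rI_r$, it is the indicator of $(0,2^{-j}]$;
- on each $I_r$ with $r<i$, it is constant, with either value;
- on $I_i$, it equals $j\bmod2$ except at no more than $d_{j_i}$ points; and
- on each $I_r$ with $r>i$, it is the indicator of the left half.

Let $F_d$ contain the levels with $d_j\le d$. For these levels $i\le j+1\le d$. So each function in $F_d$ differs in at most $d$ points from one of at most $d2^d\le4^d$ fixed functions. On $8d$ points this gives at most $4^d(8e)^d<2^{8d}$ labelings, so the VC dimension is below $8d$.

*Part 1.* Call a level $j$ in stage $i$ *good* if $j\equiv s_i\pmod2$. Any three consecutive levels include a good one. A function of good level $j$ with the correct constants on $I_1,\dots,I_{i-1}$ has error

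$$\frac13\Big(2^{-j}+\frac12\sum_{r>i}2^{-j_r}\Big)\le2^{-j-1}.$$

Hence $2^{-j}/3\le\epsilon_{opt}(d_j)\le2^{1-j}$ for all $j$, the upper bound being trivial for $j\le1$. By (1), the problem obeys $a$.

Let $j\ge1$ be a good level in stage $i$. Suppose the sample meets $(2^{-j},2^{1-j}]$ and each of $I_1,\dots,I_{i-1}$. The level-$j$ function with correct constants and no exceptional points errs only where all of $F_{d_j}$ errs. Any function with a lower level or a wrong constant makes an additional training mistake. So $d_j$ is a drop and $\epsilon(\tilde h_{d_j})\le2^{-j-1}$.

The sets that the sample must meet have distinct lengths of the form $2^{u-j}$, with $u\ge0$. Writing $p=\exp(-m2^{-j}/3)$, the probability of missing one is at most $\min\{1,\sum_up^{2^u}\}\le2p$. Lemma 2 now gives part 1.

*Part 2.* Fix $i$ and take $m=m_i$. Let $\mathcal E$ be the event that:

- at most $d_{j_i}$ inputs lie in $I_i$;
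- each $I_r$ with $r<i$ contains an input; and
- no input lies in $(0,2^{1-j_{i+1}}]$ or in any $I_r$ with $r>i$.

The first condition fails with probability at most $1/3$, by Markov's inequality. By union bounds, the other two fail with probabilities at most $i\exp(-2^i/3)$ and $2^{-i}$. So $\Pr[\mathcal E]\ge3/5$ for large $i$.

Let $s$ and $s'$ agree in their first $i-1$ coordinates. Let $\pi$ be the identity if $s_i=s_i'$. Otherwise let $\pi$ reflect $I_i$ about its midpoint and fix all other points. This map preserves $D$ and $\mathcal E$. We claim that on $\mathcal E$, almost surely, the inputs $(x_u)$ labeled by $f_s$ and the inputs $(\pi x_u)$ labeled by $f_{s'}$ give the same sets $P_d$.

At each level, the restrictions of a function to $I_i$ and to its complement can be chosen independently. Outside $I_i$, the two labeled samples agree. On $I_i$ there are three cases.

- A level of an earlier stage errs on one half of $I_i$. Changing $s_i$ and reflecting both exchange the halves, so the pattern is unchanged.
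- A level of stage $i$ realizes all patterns, since there are at most $d_{j_i}$ inputs.
- A level of a later stage realizes exactly the two constant patterns.

This proves the claim.

On $\mathcal E$, level $j_{i+1}-1$ achieves zero training error, so no later level is a drop. At a drop $d_j$, the hypothesis has level $j$ and has the correct constants on the intervals of the stages before its own. Up to finitely many points, it is therefore determined by $j$ and $s_1,\dots,s_{i-1}$.

Let $\tilde j$ be the level of the hypothesis that $M$ selects. We have shown that the probabilities $\Pr[\mathcal E,\ \tilde j=j]$ depend only on $s_1,\dots,s_{i-1}$. They do not depend on the other bits or on the minimizer. We may therefore choose $s_1,s_2,\dots$ in turn so that, at each sample size $m_i$,

$$\Pr[\mathcal E,\ \tilde j\not\equiv s_i\ (\mathrm{mod}\ 2)]\ge\Pr[\mathcal E]/2.$$

On this event the selected hypothesis is wrong on half of $I_i$ if $\tilde j<j_i$, and on almost all of $I_i$ otherwise. So for large $i$,

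$$\epsilon_M(m_i)\ge\frac3{10}\cdot\frac{2^{-j_i}}6\ge\frac1{40}\Big(a(d_{j_i})+\frac{d_{j_i}}{m_i}\Big).$$

The second inequality of the theorem follows from $\psi(d/m)\le(d/m)\ln(em)$. □

## 8. A Separation for the Intervals Problem

The classes above were built for the purpose. We now show that a separation also occurs for the classes used in the experiments of KMNR. Let $F_d$ be the unions of at most $d$ intervals of $[0,1]$. The learning algorithm picks a labeling of the sample that is realizable in $F_d$ and has the fewest mistakes, and puts each switch halfway between adjacent inputs. This is their algorithm, except that we count intervals rather than switches and break ties between labelings uniformly at random. It is a minimizer: an extra interval can always remove a remaining mistake, and the labeling with no mistakes is unique.

**THEOREM 3** *For these classes and this learning algorithm there are a distribution $D$, targets $f_0,f_1$ and a constant $\kappa>0$ such that, as $m\to\infty$:*

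1. *$\epsilon^*(m)\sim\kappa m^{-2/3}$ for $f_0$, and $\epsilon^*(m)\sim\frac{11}3\kappa m^{-2/3}$ for $f_1$.*
2. *CV with $n=\lceil m/\ln m\rceil$ test examples satisfies $\epsilon_{\rm CV}(m)\sim\epsilon^*(m)$ for both targets.*
3. *At each $m$, every pattern-based algorithm $M$ has $\epsilon_M(m)\ge(\frac{27}{25}-o(1))\,\epsilon^*(m)$ for at least one target.*

The reason is that error patterns depend only on the order of the inputs and their labels, while generalization error also depends on the distances between them.

**Proof:** Block $i$ consists of an atom of mass $w_i=Ai^{-3}$ and two intervals of equal length, one on each side of it, called its *flanks*. Each flank carries mass $2Ai^{-3/2}$, spread uniformly. In a block of type 1 the flanks touch the atom. In a block of type 0, each flank is separated from the atom by an empty stretch as long as the flank.

Place disjoint type-0 blocks $i=1,2,\dots$ from left to right in $[0,1/2)$. Place disjoint type-1 blocks from right to left in $(1/2,1]$. Choose $A$ so that the total mass is 1. Let $f_s$ be the set of atoms of type $s$.

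There is an order-reversing map $\pi$, defined almost everywhere, that preserves $D$ and exchanges the two blocks numbered $i$ for each $i$. Couple the problems by labeling $(x_u)$ with $f_0$ and $(\pi x_u)$ with $f_1$. The sets $P_d$ are then identical in the two problems, so we may take $M$ to choose the same $\tilde d$ in both.

Let $T$ be the number of distinct positive atoms in the sample, which is the same in both problems. Put

$$\sigma=\tfrac13\Gamma(2/3)(Am)^{1/3},\qquad \xi_d=\max\{T-d,0\}/\sigma.$$

Let $e_s(d)=m\epsilon(\tilde h_d)/\sigma$ when the target is $f_s$. The Appendix proves that

$$e_0(d)\ge1+\tfrac23\xi_d-o_P(1),\qquad e_1(d)\ge4-\tfrac13\xi_d-o_P(1),\tag{8}$$

where $o_P(1)$ tends to zero in probability uniformly in $d$. It also proves that

$$E[\min_de_0(d)]\to1,\qquad E[\min_de_1(d)]\to11/3.\tag{9}$$

Part 1 is (9). Part 2 follows from part 1, from $\epsilon_{\rm CV}(m)\ge\epsilon^*(m-n)$, and from (6) with $\theta$ arbitrarily small.

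By (8), $e_0(\tilde d)+2e_1(\tilde d)\ge9-o_P(1)$. This quantity is nonnegative, so its mean is at least $9-o(1)$. The same combination of the limits in (9) is $25/3$. The ratio of the two is $27/25$, which proves part 3. □

## 9. Conclusions

The weakness of penalties that KMNR identified does not depend on tuning the problems to the sample size, or on a phase transition in the optimal error. On fixed noise-free problems, the best guarantee available from training errors and unlabeled inputs is the classical trade-off $R_a(m)$, up to a constant factor. This remains so when CV achieves error $O(1/m)$. Penalties computed from error patterns improve the worst case by at most a logarithmic factor, and they fail to be asymptotically optimal even for unions of intervals.

Three questions remain. We do not know whether the logarithmic gap between Theorem 2 and Lemma 1 can be closed. We have not determined the largest possible separation in the presence of label noise. Finally, Theorem 3 uses a distribution with atoms, and it would be interesting to have a similar theorem for the uniform distribution.

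## Appendix: Error Curves for the Intervals Problem

We prove (8) and (9). Fix either target. Here "atom" means a positive atom, and $\ell_i$ is the number of inputs at atom $i$.

**The optimal labelings.** Let $i_0=\lceil m^{3/5}\rceil$. Let $\mathcal E$ be the event that:

- $\ell_i=0$ for all $i>i_0$;
- for each $i\le i_0$, each flank of atom $i$ contains more than $\ell_i$ inputs; and
- at least $m/2$ inputs are negative.

The first condition fails with probability $O(m^{-1/5})$. By (4), the second fails with probability $\exp(-\Omega(m^{1/10}))$. The third fails with exponentially small probability, since $W=\sum_iw_i\le1/10$.

On $\mathcal E$, no interval of an optimal labeling contains two sampled atoms. If one did, we could move its left end up to the second such atom. This would give up the $\ell_i$ examples at the first atom and correct a whole flank, which holds more. It follows that an optimal interval contains no negative input either. So the algorithm *marks* $\min\{d,T\}$ atoms with the largest counts, choosing uniformly among those tied at the threshold count.

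Let $U_d$ be the total mass of the unmarked atoms. For $f_0$, the midpoints fall in the empty stretches, so $\epsilon(\tilde h_d)=U_d$. For $f_1$, let $y_i$ be the average, over the two flanks of atom $i$, of the mass of the input-free stretch of the flank adjacent to the atom. Then $\epsilon(\tilde h_d)=U_d+\sum_{i\text{ marked}}y_i$.

**The counts.** Let $N_\ell$ and $W_\ell$ be the number and total mass of the atoms with count $\ell$. For $\ell\ge1$, put $\nu_\ell=\Gamma(\ell-\frac13)/(\ell!\,\Gamma(\frac23))$, so that $\nu_1=1$. For each fixed $\ell\ge1$, in probability,

$$\frac T\sigma\to3,\qquad\frac{N_\ell}\sigma\to\nu_\ell,\qquad\frac{mW_0}\sigma\to1,\qquad\frac{mW_\ell}\sigma\to\big(\ell-\tfrac13\big)\nu_\ell.\tag{10}$$

These are occupancy limits of a classical kind (Karlin, 1967), and they can be checked as follows. The mean of each numerator is a sum over $i$ of terms that are $O(\min\{1,mw_i\})$. By the Poisson limit and dominated convergence, it is asymptotic to

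$$\tfrac13(Am)^{1/3}\int_0^\infty g(\mu)\mu^{-4/3}\,d\mu.$$

Here $g(\mu)$ is, respectively, $1-e^{-\mu}$, $\mu^\ell e^{-\mu}/\ell!$, $\mu e^{-\mu}$ and $\mu^{\ell+1}e^{-\mu}/\ell!$. This gives the stated constants.

For each $r$, the indicators $\mathbf 1[\ell_i>r]$ are pairwise negatively correlated, since multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Hence $\sum_i\mathbf 1[\ell_i>r]$ has variance at most $E[T]=O(\sigma)$. Likewise $\sum_imw_i\mathbf 1[\ell_i\le r]$ has variance at most $\sum_i(mw_i)^2\Pr[\ell_i\le r]=O(\sigma)$. Each numerator in (10) is such a sum or a difference of two, so Chebyshev's inequality gives (10).

**The gaps.** Let the target be $f_1$, and condition on the counts. The $m'$ negative inputs are independent, and $m'/m\to1-W$ in probability. Let $Y$ and $Y'$ be the masses of the input-free stretches in two distinct flanks of atoms numbered at most $i_0$. Then

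$$\Pr[Y>y,\ Y'>y']=\Big(1-\frac{y+y'}{1-W}\Big)^{m'}$$

whenever $y$ and $y'$ are below the flank masses, which are $\Omega(m^{-9/10})$. So $(mY,mY')$ converges to a pair of independent standard exponential variables, together with its first two moments and uniformly over pairs of flanks. By Chebyshev's inequality, for each fixed $\ell\ge1$,

$$\sum_{i:\,\ell_i>0}my_i=T+o_P(\sigma),\qquad\sum_{i:\,\ell_i=\ell}my_i=N_\ell+o_P(\sigma).\tag{11}$$

Also, with probability tending to 1, $my_i\le\ln^2m$ for all $i\le i_0$.

**Uniformity in $d$.** Since $\nu_\ell$ is of order $\ell^{-4/3}$, we can fix $k$ with $1+\sum_{\ell=1}^k(\ell-\frac13)\nu_\ell>4$. Consider first the values of $d$ that leave some atom of count above $k$ unmarked. By (10), with probability tending to 1, all of these have $e_s(d)\ge4$. For them (8) holds, because $\xi_d\le3+o_P(1)$.

For all other $d$, the threshold count is at most $k$. With probability tending to 1, every atom of count at most $k$ has $mw_i\le\ln^2m$. We now use the inequality of Hoeffding (1963): a sum of $v$ terms drawn without replacement from numbers in $[0,B]$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(vB^2))$.

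Apply this, given the sample, to the sums of $mw_i$ and of $my_i$ over the atoms marked at the threshold. Take $v=O(m^{1/3})$, $B=\ln^2m$ and $t=m^{1/4}$, and use a union bound over $d\le m$. Together with (10) and (11), this gives, uniformly over these $d$,

$$e_0(d)=\phi(\xi_d)+o_P(1),\qquad e_1(d)=\phi(\xi_d)+3-\xi_d+o_P(1).$$

Here $\phi$ is the continuous piecewise linear function with $\phi(0)=1$ whose $\ell$th piece has length $\nu_\ell$ and slope $\ell-\frac13$.

The slope of $\phi$ is $2/3$ on $[0,1]$ and exceeds 1 afterwards. So $\phi(\xi)\ge1+2\xi/3$, which proves (8). Moreover, $\phi$ has minimum 1 at $\xi=0$, and $\phi(\xi)+3-\xi$ has minimum $11/3$ at $\xi=1$. These values are approached at $d=T$ and $d=T-N_1$. So the two minima in (9) converge in probability to the stated limits.

**Expectations.** On $\mathcal E$, taking $d=T$ bounds $\min_de_0(d)$ by $mW_0/\sigma$. It bounds $\min_de_1(d)$ by $(m/\sigma)(W_0+\sum_{\ell_i>0}y_i)$. By the estimates above, these bounds have second moments $O(1)$ on $\mathcal E$, which gives uniform integrability there.

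Off $\mathcal E$, take $d=\lceil m^{1/3}\rceil$. Then $m\hat\epsilon(d)\le\sum_{i>d}\ell_i$, a binomial variable with mean $O(m^{1/3})$. By (2) and (3), $E[e_s(d)^2]=O(\ln^2m)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(m^{-1/10}\ln m)$ to the expectation. This proves (9). □
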